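# Balancing Tree and Group-Limited Routers with Fixed Biases Is PPAD-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-experts (MoE) layers can balance their load without an auxiliary loss by adjusting routing biases, which are held fixed at inference. For a flat top-$K$ router, finding such biases is a convex problem. We study the same problem for the BRANCH-MoE tree, which has one bias, or anchor, per internal node, and whose known guarantee covers only soft routing mass.

For every token distribution and all node maps, we prove that some fixed anchors execute each of the $E$ experts with probability exactly $K/E$, provided ties may be split. If anchors may move after every token and scores are bounded, a counter at each node keeps every expert's token count within a constant of its share. The constant depends on neither $E$ nor the length of the stream.

In contrast, computing fixed anchors for a finite set of tokens is PPAD-complete for every fixed $K$. This holds even if each load need only lie within a factor $E^{1/5}$, above or below, of its share. We also treat the group-limited rule of DeepSeek-V3, with its parameters unchanged except for the number of experts. Exact biases exist whenever the affinities have a density, but attaining a two-sided factor $E^{1/3}$ is PPAD-hard. The hardness results are worst-case, and do not cover trees with both linear node maps and log-concave inputs.

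## 1 Introduction

A sparse MoE layer executes $K$ of its $E$ experts on each token. An expert that is selected too often becomes a bottleneck, and one that is selected too rarely is hardly trained. Loss-free balancing addresses both problems by shifting routing scores with biases that receive no gradient (Wang et al., 2024).

Large systems also make routing hierarchical, so that a token's experts lie on few devices. DeepSeek-V3 selects groups before it selects experts (DeepSeek-AI, 2024). BRANCH-MoE places the experts at the leaves of a binary tree and centers each split on an anchor (Fu et al., 2026). Both architectures need a vector of stored offsets that spreads the executed load over the experts.

**Limitations of existing guarantees.** For flat routers, linear-programming duality supplies such a vector. For the tree, Fu et al. show that exact mean anchors give every leaf soft mass at least $(2\mathrm e)^{-\log_2E}$, assuming linear node maps and log-concave inputs. They point out that this does not ensure top-$K$ execution, although execution frequency is what controls their optimization bound. This leaves open whether any anchors balance the executed load, and whether an efficient rule can find them.

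**Our contributions.**

1. **Existence.** For arbitrary inputs and node maps, the $E-1$ anchors of the tree suffice for exact top-$K$ balance when ties may be split (Theorem 4.1).
2. **Moving anchors.** For bounded scores, a causal node-local update balances every token stream, including one produced by a network under training (Theorem 4.2).
3. **Fixed anchors.** Finding fixed anchors is PPAD-complete, even within a polynomial two-sided factor (Theorem 4.3). Hardness persists with linear node maps on clustered inputs, and with two-layer ReLU node maps of growing width on log-concave inputs (Corollary 4.4).
4. **Group-limited routing.** For the DeepSeek-V3 rule and affinities with a density, exact biases exist but are PPAD-hard to approximate in the same sense (Theorem 4.5).

Proposition 4.6 records that a hard locality constraint is compatible with efficient balancing. The difficulty therefore comes from the way these two routers use their biases.

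## 2 Background and Related Work

A flat biased router executes the $K$ largest entries of $s(x)+b$. Its vector of execution probabilities, minus $K/E$, is a subgradient of the convex function

$$
b\longmapsto \mathbb E\Big[\max_{|\mathcal S|=K}\sum_{e\in\mathcal S}\big(s_e(X)+b_e\big)\Big]-\frac KE\sum_e b_e. \tag{1}
$$

This is the dual of a balanced assignment problem of the kind solved by BASE layers (Lewis et al., 2021). Han and Zhong (2025) analyze the update of Wang et al. as a primal–dual method and prove approximate-balance and regret guarantees. Theirs is the closest theory of loss-free balancing that we know, and it concerns flat selection.

Tree-structured gates go back to Jordan and Jacobs (1994). Recent work promotes balance in hierarchies through mean anchoring (Fu et al., 2026), regularization (Molodtsov et al., 2026), or changes to the gradient flow (Sedghi et al., 2026). We know of no earlier complexity classification of the balancing problem.

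The class PPAD (Papadimitriou, 1994) captures search problems whose solutions are guaranteed by Brouwer's theorem. Its complete problems are believed to have no polynomial-time algorithm. We reduce from Pure-Circuit (Deligkas et al., 2024), through a network similar to the threshold games of Papadimitriou and Peng (2021). Our reductions use a large population of indifferent tokens to hold most biases in place. This device adapts the price-regulating traders of Chen et al. (2009). Our online rule is an integral controller, analyzed by the usual bounded-queue argument (Neely, 2010).

## 3 Architectures and the Balancing Problem

| Symbol | Definition |
|---|---|
| $E$, $K$ | Number of experts and number executed, $1\le K<E$ |
| $D=\log_2E$ | Depth of the tree |
| $h(j)$ | Height of node $j$, which has $2^{h(j)}$ leaves |
| $L_j$, $R_j$ | Leaves below the left and right child of $j$ |
| $f_j(x)$, $a_j$ | Node score and anchor |
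| $m_e(x;a)$ | Soft mass of leaf $e$ |
| $y_e(x)$, $\lambda_e$ | Selection probability and relative load |
| $v(U)$ | $\sum_{e\in U}v_e$, for a vector $v$ indexed by experts |

### 3.1 Tree routing

Node $j$ passes the fraction $\sigma(f_j(x)-a_j)$ of its incoming mass to the right and the remainder to the left. Here $\sigma$ is the logistic function. The leaf mass $m_e(x;a)$ is the product of these fractions along the path to $e$, and the $K$ heaviest leaves are executed. This is the BRANCH-MoE router, except that the anchors may be chosen by any method.

To allow for ties and finite precision, call $y\in[0,1]^E$ an **$\varepsilon$-selection** if $\sum_ey_e=K$ and

$$
y_e>0\ \text{ and }\ y_{e'}<1\quad\Longrightarrow\quad m_e\ge\exp(-\varepsilon)\,m_{e'}. \tag{2}
$$

A $0$-selection is top-$K$ routing with ties split at random. We say that a token *selects* $e$ if $y_e>0$.

### 3.2 Group-limited routing

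The experts form eight equal groups, each of size at least three. A token has affinities $s_e(x)\in[0,1]$ and biased scores $s_e(x)+b_e$. The score of a group is the sum of its two largest biased scores. The router retains the four best groups and executes the $K=8$ best experts in their union. DeepSeek-V3 uses this rule with $E=256$.

### 3.3 Executed load

For either router, let $y_e(x)$ be the probability that token $x$ executes expert $e$. The **relative load** is

$$
\lambda_e=\frac EK\,\mathbb E[y_e(X)].
$$

These numbers have average one. The routing is **$\rho$-balanced** if $1/\rho\le\lambda_e\le\rho$ for every $e$.

## 4 Theoretical Analysis

We treat existence, moving anchors and fixed anchors in turn, and then consider group-limited routing and locality. All proofs are in Appendix A.

### 4.1 Exact balance of the executed load

**Theorem 4.1 (Balancing anchors exist).** For every token distribution, all measurable node maps and every $1\le K<E$, there are anchors $a\in\mathbb R^{E-1}$ and a measurable $0$-selection with $\lambda_e=1$ for every $e$. If the vector of node scores has a density, ties have probability zero, so ordinary top-$K$ routing is exactly balanced.

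**Interpretation.** The expert-convergence bound of Fu et al. depends on the smallest execution probability. Its best possible value, $K/E$, is always attained within their architecture.

### 4.2 Balance with moving anchors

Start from $a=0$ and fix a step size $\gamma>0$. After routing a token to its top-$K$ set $\mathcal S$, with ties broken arbitrarily, update

$$
a_j\leftarrow a_j+\gamma\big(|\mathcal S\cap R_j|-|\mathcal S\cap L_j|\big). \tag{3}
$$

At most $KD$ anchors change.

**Theorem 4.2 (Bounded discrepancy on every stream).** Suppose all node scores lie in $[-M,M]$, and put $\kappa=\lceil\log_2K\rceil$. Let $C_e(T)$ count the executions of expert $e$ among the first $T$ tokens. Under (3), for every $e$ and $T$,

$$
\Big|C_e(T)-\frac{KT}{E}\Big|\le(\kappa+2)\Big(\frac{2M+1}{\gamma}+\frac{\kappa+1}{2}\Big).
$$

The scores may depend arbitrarily on the past. The bound therefore applies during training and in each layer of a deep network, as long as scores remain bounded. Twice the bound holds on every window of consecutive tokens.

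### 4.3 The complexity of fixed anchors

Define $\mathrm{TreeBalance}_K$ as follows. The input lists finitely many tokens, each with a rational probability and $E-1$ rational node scores, together with rationals $\varepsilon>0$ and $\rho>1$. The output consists of anchors and one $\varepsilon$-selection per token such that the routing is $\rho$-balanced.

**Theorem 4.3 (Fixed anchors are hard to find).** For every fixed $K\ge1$, $\mathrm{TreeBalance}_K$ is PPAD-complete. It remains PPAD-hard when $\rho=E^{1/5}$, $\varepsilon=E^{-2}$, and all scores have absolute value at most $3D+1$.

The result does not depend on exact ties.

**Corollary 4.4 (Continuous inputs).** Fix $K$. Finding anchors under which ordinary top-$K$ routing is $E^{1/6}$-balanced is PPAD-hard in each of the following settings:

1. The node maps are linear, and the input is a finite mixture of uniform distributions on cubes.
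2. The input is uniform on a box, and the node maps are two-layer ReLU networks whose width is part of the instance.

The hard instances in both settings have exactly balancing anchors.

**Interpretation.** In a flat router, an expert's bias affects a token's selection only by moving that expert in or out of it. In a tree, the anchors that make one expert less attractive also make its neighbors more attractive. A token choosing between those neighbors and a distant expert can thus sense the first expert without ever loading it. Such tokens act as the wires of a circuit.

**Implication for BRANCH-MoE.** Unless every problem in PPAD can be solved in polynomial time, no deterministic polynomial-time rule produces fixed anchors that are $E^{1/5}$-balanced on all inputs. This includes means, quantiles and iterative solvers. It also includes any efficiently computed snapshot or average of the anchors in (3), although those anchors balance the stream while they move.

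### 4.4 Group-limited routing

**Theorem 4.5 (The DeepSeek-V3 rule).** For the router of Section 3.2:

1. If the affinity vector has a density, some bias vector gives $\lambda_e=1$ for every $e$.
2. Finding $E^{1/3}$-balanced biases is PPAD-hard. This holds for affinity distributions given as finite mixtures of uniform distributions on cubes of half-width $1/2600$.

Here the biases are additive and there is one per expert. Convexity is lost because an expert can contribute to its group's score without being executed.

### 4.5 Communication locality without hardness

The next statement is a standard consequence of the duality behind (1).

**Proposition 4.6 (Joint selection).** Fix $K$. Let $\mathcal F$ be a given nonempty family of $K$-sets in which every expert appears equally often. Route each token to a set $\mathcal S\in\mathcal F$ maximizing $(s(x)+b)(\mathcal S)$. For finitely many tokens with rational scores and probabilities, one can compute in polynomial time biases and a splitting of ties that give exact balance.

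For example, $\mathcal F$ may consist of the sets that meet at most a prescribed number of equally sized devices. The scores may be rounded logarithms of the BRANCH-MoE leaf masses. This gives exact balance together with a communication bound for every token.

**Conclusion and limitations.** Tree and group-limited routers have enough biases for exact balance, but in the worst case even a rough approximation is PPAD-hard to find. Moving the tree's anchors, or selecting experts jointly with additive biases, avoids the obstruction.

The hardness results are asymptotic in $E$ and do not predict failure on typical data. They use both the upper and the lower load bound. Indeed, switching off four groups makes the group-limited router flat, so relative loads of $0$ and $2$ are easy to obtain. The complexity for linear node maps with log-concave inputs remains open. We report no experiments and make no claim about task quality.

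## Appendix A: Proofs

### A.1 Existence and moving anchors

For any vector $v$ on the leaves, telescoping the subtree averages along the path to $e$ gives

$$
v_e-\frac1E\sum_{e'}v_{e'}=\sum_{j\in\operatorname{path}(e)}\pm\,2^{-h(j)}\big(v(R_j)-v(L_j)\big). \tag{4}
$$

Given $M,\varepsilon\ge0$ and $\gamma>0$, put $\kappa=\lceil\log_2K\rceil$ and $W_0=0$. For $h\ge1$, define recursively

$$
\Theta_h=M+h-1+W_{h-1}+\varepsilon,\qquad
A_h=\Theta_h+\gamma\min(K,2^{h-1}),\qquad
W_h=\sum_{i=1}^{\min(h,\kappa)}(A_i+M).
$$

Let $\mathcal B$ be the box $\{a:|a_j|\le A_{h(j)}\text{ for all }j\}$.

**Lemma A.1 (Large anchors determine the sign of the imbalance).** Suppose $a\in\mathcal B$, all scores of a token lie in $[-M,M]$, and $y$ is an $\varepsilon$-selection. If $a_j>\Theta_{h(j)}$, then $y(R_j)\le y(L_j)$. If $a_j<-\Theta_{h(j)}$, then $y(R_j)\ge y(L_j)$.

*Proof.* By symmetry it suffices to prove the first claim. Put $h=h(j)$ and $k=\min(h-1,\kappa)$. From the left child of $j$, follow the more probable branch down to height $k$, and let $U$ be the $2^k$ leaves of the subtree reached.

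Since $\sigma(z)\ge\exp(-|z|)/2$, each leaf of $U$ receives at least the fraction $2^{-(h-1)}\exp(-W_{h-1})$ of the left child's mass. The ratio of the left child's mass to the right child's is

$$
\exp(a_j-f_j)>2^{h-1}\exp(W_{h-1}+\varepsilon).
$$

Each leaf of $U$ therefore outweighs each leaf of $R_j$ by a factor greater than $\exp(\varepsilon)$. If $y(R_j)>0$, then (2) forces $y=1$ on $U$. Hence $y(L_j)\ge2^k\ge\min(2^{h-1},K)\ge y(R_j)$. ∎

**Proof of Theorem 4.1.** First suppose that scores are bounded by $M$, and fix $\varepsilon>0$ and $\gamma=1$. Let $y(x;a)$ be the Euclidean projection of $(\varepsilon^{-1}\log m_e(x;a))_e$ onto $\{y\in[0,1]^E:\sum_e y_e=K\}$. Its coordinates are $\varepsilon^{-1}\log m_e-c$, clipped to $[0,1]$, for a common scalar $c$. It is therefore an $\varepsilon$-selection, and it is continuous in $a$. Define

$$
g_j(a)=\mathbb E\big[y(X;a)(R_j)-y(X;a)(L_j)\big],\qquad
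\Phi(a)=\operatorname{proj}_{\mathcal B}\big(a+g(a)\big). \tag{5}
$$

Brouwer's theorem gives a fixed point of $\Phi$. At that point, $g_j>0$ would force $a_j=A_{h(j)}$, contradicting Lemma A.1. The case $g_j<0$ is symmetric. Thus $g=0$, and (4) gives exact balance.

For general scores, clip them to $[-n,n]$ and take $\varepsilon=1/n$. We obtain anchors $a^n$ and selections $y^n$ with $\mathbb E y_e^n=K/E$. We claim that a subsequence of $a^n$ converges.

Let $c_e^n=-\log m_e(0;a^n)$, where $0$ denotes a token whose scores all vanish. Pass to a subsequence on which every $c_e^n$ converges in $[0,\infty]$. Let $Z$ be the set of leaves with finite limits. It is nonempty because the masses sum to one.

Suppose $Z$ omits a leaf. Since $\log\sigma$ is $1$-Lipschitz, the log-masses of any token $x$ differ from $-c_e^n$ by at most $D\max_j|f_j(x)|$. So for each $x$, the leaves in $Z$ eventually outweigh all others by an arbitrarily large factor.

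- If $|Z|\ge K$, then $y_e^n(x)=0$ eventually for every $e\notin Z$.
- If $|Z|<K$, then $y_e^n(x)=1$ eventually for every $e\in Z$.

By bounded convergence, either case contradicts $0<K/E<1$. Hence $Z$ contains every leaf. Each $a_j^n$ is the log-ratio of the zero token's masses in $L_j$ and $R_j$, so $a^n$ converges to a finite vector $a$.

Pass to a further subsequence on which $y^n$ converges weakly in $L^2$ to some $y$. For each $x$, eventually $y_e^n(x)=1$ if $m_e(x;a)$ exceeds the $K$-th largest mass, and $y_e^n(x)=0$ if it is smaller than that mass. The weak limit has these properties almost surely, takes values in $[0,1]$, and sums to $K$. It is thus a $0$-selection, and $\mathbb Ey_e=K/E$.

Finally, for $e\ne e'$, the difference $m_e-m_{e'}$ is a nonzero analytic function of the scores. Its zero set has Lebesgue measure zero. ∎

**Proof of Theorem 4.2.** Take $\varepsilon=0$. One update changes an anchor of height $h$ by at most $\gamma\min(K,2^{h-1})$. By Lemma A.1, the update cannot point outward when $a\in\mathcal B$ and $|a_j|>\Theta_h$. Induction on time shows that $a$ stays in $\mathcal B$.

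Since $a_j=\gamma(C(R_j)-C(L_j))$, identity (4) bounds the discrepancy by $\gamma^{-1}\sum_h2^{-h}A_h$. Put $\beta=2M+1+\gamma\kappa/2$. For $h\le\kappa$,

$$
W_h\le2W_{h-1}+2M+h-1+\gamma2^{h-1}.
$$

Dividing by $2^h$ and summing gives $A_h\le W_h\le2^h\beta$. For $h>\kappa$, we have $A_h\le M+h-1+2^\kappa(\beta+\gamma)$. Therefore

$$
\sum_h2^{-h}A_h\le\kappa\beta+M+1+\beta+\gamma\le(\kappa+2)\beta+\gamma.
$$

Divide by $\gamma$ and use $1\le(\kappa+2)/2$. ∎

### A.2 Threshold networks

A Pure-Circuit instance has variables with values in $\{0,1,\bot\}$. Each gate involves three distinct variables, and each variable is an output of exactly one gate. There are two types of gate.

- **NOR** has two inputs and one output. The output must be $0$ if some input is $1$, and must be $1$ if both inputs are $0$.
- **PURIFY** has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

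Finding an assignment that satisfies all gates is PPAD-complete (Deligkas et al., 2024).

A *threshold network* has variables and wires $(u,w,\theta)$, where $u\ne w$ and $\theta\in\{4,8\}$. Every variable has one or two incoming wires. A real vector $z$ *solves* the network if, for every $w$:

- **(P)** If some wire $(u,w,\theta)$ has $z_u\le\theta-1$, then $z_w\ge12$.
- **(Q)** If every wire $(u,w,\theta)$ has $z_u\ge\theta+1$, then $z_w\le1$.

**Lemma A.2.** It is PPAD-hard to find a vector $\hat z$ within sup-distance $1$ of a solution of a threshold network.

*Proof.* Replace a NOR gate with inputs $u,v$ and output $w$ by the wires $(u,w,4)$ and $(v,w,4)$. For a PURIFY gate with input $u$ and outputs $v,w$, add variables $v',w'$ and wires

$$
(u,v',4),\qquad(v',v,4),\qquad(u,w',8),\qquad(w',w,4).
$$

Decode a variable as $1$ if $\hat z\le2$, as $0$ if $\hat z\ge10$, and as $\bot$ otherwise. Value $1$ implies $z\le3$, and value $0$ implies $z\ge9$. Conversely, $z\le1$ gives value $1$, and $z\ge12$ gives value $0$.

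Conditions (P) and (Q) now give the NOR constraints, and show that PURIFY copies a Boolean input. For an arbitrary input, $z_u\ge5$ or $z_u\le7$. In the first case $z_{v'}\le1$, so $z_v\ge12$. In the second case $z_{w'}\ge12$, so $z_w\le1$. At least one output is therefore Boolean. ∎

Below, $N$ denotes the number of wires. There are at most $N$ variables.

### A.3 Fixed anchors

**Proof of Theorem 4.3.**

*Membership.* We use the following result of Etessami and Yannakakis (2010). Consider self-maps of rational boxes that can be evaluated to any precision in polynomial time and have Lipschitz constants of polynomial bit length. Finding $a$ with $\|\Phi(a)-a\|_\infty\le\zeta$, for a given rational $\zeta>0$, is in PPAD.

Apply this to (5), with tolerance $\varepsilon/2$ and $\zeta=(1-1/\rho)/(4E^2)$. If $g_j(a)>\zeta$, then $a_j\ge A_{h(j)}-\zeta>\Theta_{h(j)}$, contradicting Lemma A.1. By symmetry, $|g_j(a)|\le\zeta$. By (4), every execution probability is within $\zeta$ of $K/E$.

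To obtain rational selections, round the log-masses to accuracy $\zeta\varepsilon$ before projecting. The results are $\varepsilon$-selections, and each coordinate changes by at most $2\zeta\sqrt E$. Hence $|\lambda_e-1|\le3\zeta E^{3/2}\le1-1/\rho$, which implies $\rho$-balance.

*Construction for hardness.* Given a threshold network, put $\delta=10^{-4}$ and let $t$ be the least power of two with $2KN\le\delta t$. Set

$$
\rho=t^3,\qquad n=t^7,\qquad E=t^{15},\qquad \varepsilon=E^{-2},\qquad \Lambda=3D+1.
$$

The tree has $t$ disjoint subtrees with $n^2$ leaves each, which we call blocks. Give each variable $v$ its own block, and choose in it a node $c_v$ with $2n$ leaves. Write $P_v=L_{c_v}$ and $T_v=R_{c_v}$, and fix a leaf $e_v\in T_v$.

Each wire $(u,w,\theta)$ has a token of probability $2\rho K/E$. Consider the paths from the root to $c_u$ and to $e_w$, and let $j^*$ be the node where they separate. The token's scores are as follows.

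- At every internal node on these paths except $j^*$ and $c_u$, the score is $\pm\Lambda$, with the sign favoring the next step of the path. Call these nodes *guided*.
- At $j^*$, the score is $\pm\phi$, with the sign favoring $c_u$. Here $\phi$ is a rational number within $\varepsilon$ of $\log(2n-\theta/24)$.
- All other scores are zero.

The remaining probability, which exceeds $1/2$, belongs to a *neutral* token whose scores are all zero. The instance has polynomial size. A wire token contributes $2\rho y_e$ to $\lambda_e$.

Take any $\rho$-balanced solution and define

$$
\pi_e=\frac{m_e(0;a)}{\max_{e'}m_{e'}(0;a)},\qquad z_v=24\sum_{e\in T_v}(1-\pi_e).
$$

Then $a_j=\log\big(\pi(L_j)/\pi(R_j)\big)$. The maximum in the denominator is at least $1/E$, so $z$ can be approximated in polynomial time from the anchors alone. We show that $z$ solves the network.

*Step 1: the upper anchors are small.* The neutral token cannot have $y_e=1$, since this would give $\lambda_e\ge E/(2K)>\rho$. Applying (2) against a leaf with $\pi=1$, every leaf that it selects has $\pi_e\ge1-\varepsilon$.

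Each remaining leaf receives load at least $1/\rho$ from wire tokens. These tokens supply $2\rho KN$ in total, so there are at most $2\rho^2KN\le\delta n$ such leaves. Consequently

$$
\sum_e(1-\pi_e)\le\delta n+\varepsilon E\le2\delta n.
$$

If each child of $j$ has $n'\ge n$ leaves, it follows that

$$
|a_j|\le-\log(1-2\delta n/n')\le3\delta n/n'. \tag{6}
$$

In particular these anchors have absolute value at most $1$. Since each child of $j^*$ contains a block, $|a_{j^*}|\le3\delta/n$ for every wire.

*Step 2: the masses of a wire token.* Fix a wire $(u,w,\theta)$. At a guided node with $|a_j|\le1$, the fraction of mass that leaves the path is at most $\exp(1-\Lambda)\le E^{-3}$. Along at most $D$ such nodes, the fraction lost is at most $\varepsilon$. By (6), every leaf outside $P_u\cup T_u\cup T_w$ has mass at most $E^{-3}$.

Let $\mu$ be the mass sent from $j^*$ toward $e_w$. The mass sent toward $c_u$ is $\mu\exp(\phi\pm a_{j^*})$, and the two sum to at least $1-\varepsilon$. Hence $\mu\ge1/(3n)$. All scores at and below $c_u$ vanish, so

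$$
m_e=\chi\mu\,\pi_e\quad(e\in P_u\cup T_u),\qquad
\chi=\exp(\xi)\,\frac{2n-\theta/24}{\pi(P_u\cup T_u)}. \tag{7}
$$

Here $\xi$ accounts for $a_{j^*}$, the rounding of $\phi$ and the mass lost on the way to $c_u$. It satisfies $|\xi|\le3\delta/n+3\varepsilon\le4\delta/n$. In particular $\chi\ge0.9$.

By Step 1, more than $K$ leaves of $P_u$ have $\pi_e\ge1-\varepsilon$, so the wire token has $y_e<1$ at one of them. By (2), every leaf that it selects has

$$
m_e\ge(1-2\varepsilon)\chi\mu. \tag{8}
$$

This bound exceeds $E^{-3}$. The token therefore selects only leaves of $T_w$, and leaves of $P_u\cup T_u$ with $\pi_e\ge1-2\varepsilon$.

Every leaf has positive load, so some token selects it. We conclude:

> $(*)$ A leaf with $\pi_e<1-2\varepsilon$ lies in some $T_w$ and is selected by the token of a wire into $w$.

*Step 3: each wire senses its input.* By $(*)$,

$$
\pi(P_u\cup T_u)=2n-z_u/24-\Delta,\qquad 0\le\Delta\le2\varepsilon n.
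$$

For $0<q\le p\le2n$, we have $\log(p/q)\ge(p-q)/(2n)$. Also $1/(48n)-\varepsilon-4\delta/n\ge1/(50n)$. Thus (7) gives

$$
z_u\ge\theta+1\ \Longrightarrow\ \log\chi\ge\frac1{50n},\qquad
z_u\le\theta-1\ \Longrightarrow\ \log\chi\le-\frac1{50n}. \tag{9}
$$

*Step 4: condition (Q).* Suppose every wire into $w$ has $z_u\ge\theta+1$. For each of these wires, (8) and (9) show that every selected leaf has mass greater than $\mu$. No leaf of $T_w$ has that much mass. By $(*)$, all leaves of $T_w$ have $\pi_e\ge1-2\varepsilon$, so $z_w\le48\varepsilon n\le1$.

*Step 5: condition (P).* Suppose a wire into $w$ has $z_u\le\theta-1$, but $z_w<12$. Then $1/2<\pi_e\le1$ throughout $T_w$, so every anchor inside that subtree has absolute value at most $\log2$.

The wire token consequently gives $e_w$ mass at least $(1-\varepsilon)\mu$, and every other leaf of $T_w$ mass at most $\varepsilon\mu$. By (7) and (9), each leaf of $P_u\cup T_u$ has mass at most

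$$
\exp\!\Big(-\frac1{50n}\Big)\mu<\exp(-\varepsilon)(1-\varepsilon)\mu.
$$

If $y_{e_w}<1$, then (2) and Step 2 would prevent the token from selecting any other leaf. This is impossible because $\sum_e y_e=K\ge1$. So $y_{e_w}=1$ and $\lambda_{e_w}\ge2\rho$, contradicting $\rho$-balance.

Thus $z$ solves the network, and Lemma A.2 completes the proof. ∎

**Proof of Corollary 4.4.** For the first setting, take $f_j(x)=x_j$. Replace each token above by the uniform distribution on the cube of half-width $\varepsilon/(4D)$ around its score vector.

Within a cube, each log-mass differs from its value at the center by at most $\varepsilon/4$. The same is true of the $K$-th largest log-mass. Let $\ell$ be the value of the latter at the center. A leaf executed somewhere in the cube has log-mass at least $\ell-\varepsilon/2$ at the center. A leaf omitted somewhere has log-mass at most $\ell+\varepsilon/2$ there.

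The execution probabilities over the cube thus form an $\varepsilon$-selection for its center. Any $E^{1/5}$-balanced anchors for the mixture can therefore be decoded as above.

For the second setting, let $X$ be uniform on $[0,1]\times[-1,1]^{E-1}$, and set

$$
f_j(X)=\psi_j(X_0)+\frac{\varepsilon}{4D}X_j.
$$

Give each of the $N+1$ tokens an interval in $[0,1]$ whose length is $1-\varepsilon$ times its probability, starting with the neutral token. Separate the intervals by $N$ gaps of total length $\varepsilon$. Let $\psi_j$ equal the token's score on each interval and interpolate linearly across the gaps. Then $f_j$ is a two-layer ReLU network of width $2N+2$.

The resulting loads are $(1-\varepsilon)\lambda'_e+\varepsilon\lambda''_e$, where $\lambda'$ is the load in the first setting and $0\le\lambda''_e\le E$. If they are $E^{1/6}$-balanced, then

$$
E^{-1/5}\le E^{-1/6}-E^{-1}\le\lambda'_e\le2E^{1/6}\le E^{1/5},
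$$

so the same decoding applies. In both settings the score vector has a density, and Theorem 4.1 supplies exactly balancing anchors. ∎

### A.4 Group-limited and joint selection

**Proof of Theorem 4.5.**

*Existence.* Ties have probability zero, so $\lambda(b)$ is continuous. Restrict $b$ to the subspace $\sum_eb_e=0$, which also contains $\lambda(b)-\mathbf 1$. Let $\mathcal F$ consist of the sets with two experts in each of four groups, and put $\Psi(b)=\max_{\mathcal S\in\mathcal F}b(\mathcal S)$.

The average of $b(\mathcal S)$ over $\mathcal F$ is zero. If all these values vanish, exchanging experts within a group, and then exchanging groups, shows that $b$ is constant and hence zero. By compactness and homogeneity, $\Psi(b)\ge c\|b\|$ for some $c>0$.

The set in $\mathcal F$ with the largest biased score consists of the two best experts in each retained group. The executed set $\mathcal S$ has at least that score. Since affinities lie in $[0,1]$, we get $b(\mathcal S)\ge\Psi(b)-8$. On a sufficiently large sphere, therefore,

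$$
\langle b,\lambda(b)-\mathbf 1\rangle=\frac E8\,\mathbb E[b(\mathcal S)]>0.
$$

By Brouwer's theorem, $\lambda(b)-\mathbf 1$ vanishes somewhere inside the sphere.

*Construction for hardness.* Given a threshold network, put $\rho=400N$ and $E=\rho^3$. Each group has $50N\rho^2$ experts.

Represent each variable by an expert, with the two ends of every wire in different groups. This is possible because in-degrees are at most two. Every subgraph then has a vertex of degree at most four, so greedy coloring needs only five colors.

A token type is specified by a center in $[0,50]^E$. Its scores are uniform on the cube of half-width $\tau=1/50$ around that center. The map $s\mapsto(s+1)/52$, with biases scaled by $1/52$, turns these scores into affinities without changing the routing.

For each wire $(u,w,\theta)$, create $4\rho^2$ types, each of probability $4/(\rho E)$. Each type owns ten *private* experts, which are not variables and belong to no other type. The groups are large enough, since only $40N\rho^2$ private experts are needed in total. The nonzero coordinates of the center lie in five distinct groups:

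| Group | Private experts | Variable expert |
|---|---|---|
| Group of $w$ | $50,\ 50,\ 11$ | $24$ at $w$ |
| Each of two further groups | $50,\ 50$ | none |
| Group of $u$ | $50$ | $10$ at $u$ |
| Rival group | $30-\theta/2,\ 30-\theta/2$ | none |

The remaining probability goes to a neutral type with center zero. One wire type contributes at most $1/(2\rho)$ to any relative load. All wire types together supply total load $16N\rho$.

Take $\rho$-balanced biases, shifted so that $\max_eb_e=0$, and put $z_v=-b_v$.

*Step 1: every group has nine experts with bias at least $-6\tau$.* Let $b_\Gamma$ be the largest bias in a group $\Gamma$, attained at $e_\Gamma$. Whenever a neutral token executes an expert of $\Gamma$ with bias below $b_\Gamma-2\tau$, it also executes $e_\Gamma$. The total load of such experts is thus at most $7\rho+16N\rho$, so there are at most $23N\rho^2$ of them. At least nine experts in $\Gamma$ therefore have bias at least $b_\Gamma-2\tau$.

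It remains to show that $b_\Gamma\ge-4\tau$. Let $\Gamma^*$ contain an expert of bias zero. On a neutral token, nine experts of $\Gamma^*$ have biased score at least $-3\tau$. The load of $\Gamma$ is at least $50N\rho>16N\rho$, so some neutral token executes an expert of $\Gamma$.

If this token retains $\Gamma^*$, that expert has biased score at least $-3\tau$. Otherwise the group score of $\Gamma$ is at least that of $\Gamma^*$, hence at least $-6\tau$. Both cases give $b_\Gamma\ge-4\tau$.

*Step 2: private biases are small.* All centers are nonnegative. By Step 1, every executed expert has biased score at least $-7\tau$, since otherwise nine experts in its group would outrank it. Hence:

> $(**)$ If a type executes an expert at which its center is zero, that expert has bias at least $-8\tau$.

A private expert receives at most $1/(2\rho)$ from its owner, so another type must also execute it. By $(**)$, its biased score always lies between $9\tau$ below and $\tau$ above its center value.

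*Step 3: the choices of a wire type.* A wire type always retains the three groups with two private scores of $50$. Its fourth group is the rival group or the group of $u$.

- If it retains the rival group, it executes the six available experts of score $50$ and the two rival experts. Indeed, $26-9\tau>24+\tau$.
- If it retains the group of $u$, it executes the seven experts of score $50$, together with either $w$ or the private expert of score $11$. Indeed, $11-9\tau>10+\tau$.

In particular, it never executes $u$.

*Step 4: conditions (P) and (Q).* Suppose $z_u\le\theta-1$. The group of $u$ scores at least $61-\theta-10\tau$, while the rival scores at most $60-\theta+2\tau$. So the group of $u$ is retained. If $z_w<12$, the biased score of $w$ exceeds $12-\tau>11+\tau$. All $4\rho^2$ types of this wire then execute $w$, giving $\lambda_w\ge2\rho$. This contradiction proves (P).

Suppose instead that $z_u\ge\theta+1$. The group of $u$ scores at most $59-\theta+2\tau$, while the rival scores at least $60-\theta-18\tau$. So the rival is retained and $w$ is not executed. If this holds for every wire into $w$, then no type of a wire into or out of $w$ executes $w$. Since $\lambda_w>0$, statement $(**)$ gives $z_w\le8\tau\le1$. This proves (Q), and Lemma A.2 applies. ∎

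**Proof of Proposition 4.6.** Let token $i$ have probability $\omega_i$ and scores $s_i$. Choose probability vectors $q_i$ on $\mathcal F$ to maximize $\sum_{i,\mathcal S}\omega_iq_{i,\mathcal S}\,s_i(\mathcal S)$, subject to

$$
\sum_i\omega_i\sum_{\mathcal S\ni e}q_{i,\mathcal S}=\frac KE\qquad\text{for every }e.
$$

Uniform $q_i$ are feasible. For fixed $K$, this linear program has polynomial size. Let $b$ be optimal multipliers for the displayed constraints. By complementary slackness, an optimal $q_i$ is supported on the maximizers of $(s_i+b)(\mathcal S)$. These biases and this splitting of ties give exact balance. ∎
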